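# The sparse elliptic law to all orders in the inverse connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-Hermitian matrices supported on an Erdős–Rényi graph of fixed, sufficiently large mean degree $p$. The two weights on each edge are real, exchangeable and sub-Gaussian, with correlation bounded away from $\pm1$. Baron obtained the leading sparse corrections to the elliptic law for such matrices by a formal diagrammatic expansion. We prove the modified law for the bulk of the spectrum and extend it to every order $K\le cp$. At each order we construct a deformed ellipse and a density on it. As the dimension tends to infinity, they give the fraction of eigenvalues in every convex set with error at most $(K+1)!\,(C/p)^{K+1}$. Truncation at an order proportional to $p$ leaves an error $e^{-cp}$, which is optimal up to the value of $c$. We also compute the second-order boundary for general weights in this class.

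## I. Introduction

The eigenvalues of a large dense random matrix with correlated transposed entries fill an ellipse uniformly [2–4]. Only two moments of the entries enter this law. In many applications, however, each component of a system interacts with a bounded number $p$ of others, and the spectrum then depends on the higher moments as well.

Baron [1] computed this dependence with a path integral and a series of ribbon diagrams. He found the boundary and the density to first order in $1/p$ for general weights. He also derived a second-order self-consistent equation and solved it for particular ensembles. These calculations are formal and give no bound on the error. Ref. [1] further argues that the effects missed by the series, such as the spectral tails studied in [5], have size roughly $e^{-p}$.

Rigorous work on non-Hermitian matrices has addressed the leading order. For diverging degree, the circular law is proved in [6], and the elliptic law is proved under a growth condition by Carpenter and O'Rourke [7]. Han and Song [8] obtain an elliptic law for doubly stochastic variance profiles with vanishing entries. At fixed degree, Sah, Sahasrabudhe and Sawhney [9] prove that i.i.d. Bernoulli matrices have a limiting spectral law, and Coste and Zhu [10] find its outer radius. He and Huang [11] treat regular digraphs. None of these results gives a correction to the elliptic law.

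More is known for Hermitian matrices. The expansion of Rodgers and Bray [12] has been justified and continued at the level of moments [13, 14]. Corrected local laws hold when the degree grows like a power of the dimension [15, 16].

In this work we prove the modified elliptic law at large fixed $p$, under assumption (1) below. The result goes beyond [1] in three ways.

(i) It holds to every order $K\le cp$, with one remainder bound that is uniform in $K$.

(ii) It concerns the actual eigenvalue counts in all convex sets, including sets that cross the boundary.

(iii) It shows that the optimally truncated series describes these counts up to $e^{-cp}$, and that no density can do better than $e^{-p}$.

We do not treat the outlier eigenvalue of [1] or perfectly correlated weights.

Section II introduces the ensemble and the cavity equation. Section III constructs the corrected laws and states the theorem. Sections IV and V prove it, using an estimate on small singular values that is proved in the Supplemental Material (SM). Section VI gives explicit formulae, and Section VII discusses sharpness and limitations.

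## II. General set-up

### A. Random matrix ensemble

Let $(w,w')$ be a real random pair with the same law as $(w',w)$. Put $\Gamma=\mathbb E\,ww'$, and assume that for some $b\ge2$
$$
\mathbb E w^2=1,\qquad \mathbb E e^{w^2/b}\le2,\qquad |\Gamma|\le1-1/b. \tag{1}
$$
The $N\times N$ matrix $A$ has zero diagonal. Independently for each $i<j$, the pair $\{i,j\}$ is an edge with probability $p/N$. On an edge, $(a_{ij},a_{ji})$ is a copy of $(w,w')/\sqrt p$. Otherwise both entries vanish. Let $\mu_N$ be the empirical distribution of the eigenvalues of $A$.

The weights need not be centred or have a density, and their law may depend on $p$. After rescaling, this covers the Gaussian and dichotomous ensembles of [1] with $|\Gamma|<1$, including those with a non-zero mean.

Positive constants $c,C$, with or without subscripts, and the constants in $O(\cdot)$ depend only on $b$. We fix $p\ge p_0(b)$, write $\varepsilon=1/p$, and let $N\to\infty$. We put $\mathbb D=\{|z|\le5\}$ and use the maximum norm $|\cdot|$ on $\mathbb C^4$.

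### B. Hermitization and the cavity equation

Let $B=z-A$, with singular values $s_1\le\dots\le s_N$. For $\eta>0$ put
$$
m_N=\frac1N\operatorname{Tr}B^*(BB^*+\eta^2)^{-1},\qquad a_N=\frac1N\sum_j\frac{\eta}{s_j^2+\eta^2}.
$$
The weighted graph converges locally to the Poisson($p$) Galton–Watson tree with independent weight pairs. On this tree, write the $2\times2$ block at the root $o$ of the hermitized resolvent as
$$
\left[\begin{pmatrix}B&-\eta\\ \eta&B^*\end{pmatrix}^{-1}\right]_{oo}=\begin{pmatrix}g&\alpha\\-\beta&\bar g\end{pmatrix},\qquad G=(g,\bar g,\alpha,\beta).
$$
Here $\alpha,\beta\ge0$. For $x=(\zeta,\tilde\zeta,u,v)\in\mathbb C^4$ define
$$
\Delta(x)=\zeta\tilde\zeta+uv,\qquad \Phi(x)=\frac{(\tilde\zeta,\zeta,u,v)}{\Delta(x)},\qquad D=(-ww',-ww',w^2,w'^2).
$$
Products of vectors are taken coordinatewise. Equation (2) below is the cavity equation of [17], and its justification follows the local convergence method of [18, 19].

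**Lemma 1.** For fixed $z$ and $\eta$, we have $m_N\to\mathbb Eg$ and $a_N\to\mathbb E\alpha$ in probability. Moreover,
$$
G=\Phi(X),\qquad X=(z,\bar z,\eta,\eta)+\varepsilon\sum_jD_jG_j. \tag{2}
$$
The sum has a Poisson($p$) number of terms, and the $D_j$ and $G_j$ are independent copies of $D$ and $G$. The law of $(X,G)$ is invariant under exchange of the third and fourth coordinates. Finally,
$$
|G(\eta)|\le1/\eta,\qquad |G(\eta)|\le2\lambda|G(\lambda\eta)|\quad(\lambda\ge1). \tag{3}
$$

*Proof.* Up to a constant unitary factor, the operator being inverted is $\eta+\mathcal S$, where $\mathcal S=\left(\begin{smallmatrix}0&B\\-B^*&0\end{smallmatrix}\right)$.

Call a vertex heavy if the sum of $1+|w|+|w'|$ over the edges to its children exceeds a large threshold. The edges from heavy vertices to their children form subcritical, hence finite, clusters. The other edges have bounded weights and bounded degrees. So $\mathcal S$ is a direct sum of finite matrices plus a bounded operator, and it is essentially skew-adjoint on finitely supported vectors.

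Local convergence therefore implies strong resolvent convergence. Two independent uniform roots have asymptotically independent neighbourhoods, which gives the convergence of $m_N$ and $a_N$.

The Schur complement at the root gives (2). Transposing the weights fixes $g$ and exchanges $\alpha$ with $\beta$.

For (3), let $R=(\eta+\mathcal S)^{-1}$. This operator is normal, $\|R\|\le1/\eta$, and $R+R^*=2\eta R^*R$. Hence
$$
\|\partial_\eta R_{oo}\|\le\|(R^*R)_{oo}\|\le\|R_{oo}\|/\eta,
$$
so $\eta\|R_{oo}\|$ is nondecreasing. Now use $|G|\le\|R_{oo}\|\le2|G|$. ∎

## III. The sparse corrections to all orders

### A. Expansion in the inverse connectivity

For a multi-index $r$ with $|r|\ge2$, the $r$-th cumulant of $X$ is $\varepsilon^{|r|-1}\mathbb ED^r\,\mathbb EG^r$. This suggests the following definition.

Fix $x$ with $\Delta(x)\ne0$. Define formal power series in $\varepsilon$, indexed by $r,n\in\mathbb N^4$, by
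$$
\langle\Phi^r\rangle=\sum_n\frac{\partial^n(\Phi^r)(x)}{n!}M_n,\qquad
M_n=\sum_\pi\varepsilon^{|n|-|\pi|}\prod_{s\in\pi}\mathbb E[D^s]\,\langle\Phi^s\rangle. \tag{4}
$$
Here $M_0=1$, and $\pi$ runs over the partitions of the $|n|$ factors of the monomial $x^n$ into blocks of size at least two. Each block is identified with its multi-index $s$.

The exponent $\ell=|n|-|\pi|$ satisfies $|\pi|\le\ell$ and $|n|\le2\ell$. So (4) expresses each coefficient as a finite sum involving only coefficients of lower order. We write $\langle\Phi\rangle=\sum_k\varepsilon^k\Phi_k(x)$. Each $\Phi_k$ is a real polynomial in $x$ and $1/\Delta(x)$. It involves only moments of $(w,w')$ of order at most $2k+2$.

The recursion commutes with the scaling $(u,v)\mapsto(\lambda u,v/\lambda)$. The first and third coordinates of $\Phi_k$ therefore have the forms
$$
F_k(\zeta,\tilde\zeta,uv)\quad\text{and}\quad uH_k(\zeta,\tilde\zeta,uv),
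$$
where $F_k$ and $H_k$ are polynomials in their arguments and $1/\Delta$. When $\tilde\zeta=\bar\zeta$ and $t=uv$ is real, we write $F_k(\zeta,t)$ and $H_k(\zeta,t)$. The latter is real, because the recursion also commutes with the exchange of the first two coordinates. At order zero,
$$
F_0=\frac{\bar\zeta}{|\zeta|^2+t},\qquad H_0=\frac1{|\zeta|^2+t}.
$$

At $u=v=0$, induction shows that $M_n=0$ whenever $n_3+n_4>0$. The recursion then closes on the first coordinate of $\Phi$, which equals $1/\zeta$. Thus, for $k\ge1$, $F_k(\zeta,0)$ is a polynomial in $1/\zeta$ that is $O(\zeta^{-2})$ at infinity.

**Lemma 2.** There is $L_0=L_0(b)$ such that $|\Phi_k(x)|\le Ck!\,L_0^k$ for all $k$, whenever $|x|\le300$ and $|\Delta(x)|\ge1/10$.

*Proof.* On a polydisc of fixed radius about $x$ we have $|\Phi|\le A_0$, an absolute constant. We show by induction on $k$ that the $k$-th coefficient of $\langle\Phi^r\rangle$ is at most $A_0^{|r|}k!\,L_0^k$ in modulus, for every $r$. This is clear for $k=0$.

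For $k\ge1$, consider the terms of (4) with a given exponent $1\le\ell\le k$. They involve at most $C^\ell$ multi-indices $n$, and the following bounds hold.

- The Taylor coefficient is at most $A_0^{|r|}C^\ell$, by Cauchy's estimate.
- By (1), $|\mathbb ED^s|\le|s|!\,C^{|s|}$. The sum of $\prod_s|s|!$ over partitions with $j=|n|-\ell$ blocks is at most $\frac{|n|!}{j!}\binom{|n|-1}{j-1}\le16^\ell\,\ell!$.
- Since $\sum_{i=0}^m i!(m-i)!\le3\,m!$, the $(k-\ell)$-th coefficient of $\prod_s\langle\Phi^s\rangle$ is at most $A_0^{2\ell}3^\ell(k-\ell)!\,L_0^{k-\ell}$.

For $L_0$ large, the total is at most
$$
A_0^{|r|}\sum_{\ell=1}^kC^\ell\,\ell!\,(k-\ell)!\,L_0^{k-\ell}\le\tfrac12A_0^{|r|}k!\,L_0^k. \tag{5}
$$
This closes the induction. ∎

### B. The modified elliptic law

We take $L_0\ge1$ large enough for Lemma 5 below as well. Put $c_0=1/(4L_0)$ and $K_*=\lfloor c_0p\rfloor$. For $K\le K_*$ define
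$$
F^K=\sum_{k\le K}\varepsilon^kF_k,\qquad H^K=\sum_{k\le K}\varepsilon^kH_k,\qquad e_K=(K+1)!\,(L_0\varepsilon)^{K+1}.
$$
Let $\mathcal R=\{|\zeta|\le10,\ |t|\le200,\ |\zeta|^2+t\ge1/4\}$. The terms $k!(L_0\varepsilon)^k$ decrease geometrically for $k\le K_*+1$. Lemma 2 at $(u,v)=(1,t)$ and Cauchy's estimate give, in $C^3(\mathcal R)$,
$$
(F^K,H^K)=(F_0,H_0)+O(\varepsilon),\qquad (F^K,H^K)=(F^{K_*},H^{K_*})+O(e_K). \tag{6}
$$
In particular $1/H^K=|\zeta|^2+t+O(\varepsilon)$ in $C^3(\mathcal R)$. So for $|\zeta|\le10$ the equation $H^K(\zeta,t)=1$ has a unique root $t_K(\zeta)$ in $\mathcal R$. This root is real analytic and equals $1-|\zeta|^2+O(\varepsilon)$ in $C^2$.

Let $\mathcal D_K=\{|\zeta|\le10:t_K(\zeta)\ge0\}$, and define
$$
f_K(\zeta)=\begin{cases}F^K(\zeta,t_K(\zeta)),&\zeta\in\mathcal D_K,\\ F^K(\zeta,0),&\zeta\notin\mathcal D_K,\end{cases}
\qquad \Psi_K(\zeta)=\zeta+\Gamma f_K(\zeta).
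$$
The modified elliptic law of order $K$ is the measure $\nu_K$ given by
$$
\Omega_K=\Psi_K(\mathcal D_K),\qquad \mathcal C_K=f_K\circ\Psi_K^{-1},\qquad d\nu_K=\frac1\pi\operatorname{Re}\frac{\partial\mathcal C_K}{\partial\bar z}\,d^2z. \tag{7}
$$

**Lemma 3.** The map $\Psi_K$ is a bi-Lipschitz bijection of $\mathbb C$, with constants depending only on $b$. The boundary of $\Omega_K$ is an analytic Jordan curve. The measure $\nu_K$ is a probability measure on $\Omega_K$, with real analytic density $[\pi(1-\Gamma^2)]^{-1}+O(\varepsilon)$. The Hausdorff distance between $\Omega_K$ and $\Omega_{K_*}$ is $O(e_K)$, as is the total variation distance between $\nu_K$ and $\nu_{K_*}$.

*Proof.* The boundary of $\mathcal D_K$ is an analytic curve $|\zeta|=1+O(\varepsilon)$, and $f_K$ is continuous across it. Inside, $f_K=\bar\zeta+O(\varepsilon)$ in $C^2$. Outside, $f_K$ is holomorphic and equals $1/\zeta+O(\varepsilon)$ in $C^1$. For $|\zeta|>10$ this last bound follows from the maximum principle.

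Hence $f_K$ is $(1+C\varepsilon)$-Lipschitz, and $\Gamma f_K$ is a contraction with constant $1-1/(2b)$. This proves the first assertion.

The function $\mathcal C_K$ is Lipschitz, holomorphic off $\Omega_K$, and asymptotic to $1/z$. By Green's formula, $\nu_K$ has mass one. On $\Omega_K$, the inverse function theorem shows that $\mathcal C_K$ is real analytic and equals $(\bar z-\Gamma z)/(1-\Gamma^2)+O(\varepsilon)$ in $C^2$. This gives the density.

By (6), replacing $K$ by $K_*$ changes $t_K(\zeta)$ and $F^K(\zeta,t_K(\zeta))$ by $O(e_K)$ in $C^2$. So the boundary, which has bounded length, moves by $O(e_K)$. The density changes by $O(e_K)$ on $\Omega_K\cap\Omega_{K_*}$. ∎

The measure $\nu_0$ is the usual elliptic law, and $\Omega_K\subset\{|z|\le2\}$ for every $K\le K_*$.

**Theorem.** Assume (1). There are $c,C,p_0>0$, depending only on $b$, with the following property. For each fixed $p\ge p_0$, with probability tending to one as $N\to\infty$, and for all integers $0\le K\le cp$,
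$$
\sup_{S\subset\mathbb C\ \mathrm{convex}}|\mu_N(S)-\nu_K(S)|\le(K+1)!\,(C/p)^{K+1} \tag{8}
$$
and
$$
\mu_N\big\{z:\operatorname{dist}(z,\Omega_K)>(K+1)!\,(C/p)^{K+1}\big\}\le e^{-cp}. \tag{9}
$$
For $K=\lfloor cp\rfloor$, the right-hand side of (8) is at most $e^{-cp}$.

Taking $S$ to be a vertical strip gives the modified semicircle law for the real parts of the eigenvalues, to the same accuracy.

## IV. Controlling the resolvent

Throughout this section $z\in\mathbb D$.

### A. Rare resonances

One child with $|G_j|$ of order $p$ can spoil the concentration of the sum in (2). We bound the probability of such events by induction on the scale $\eta$, down to exponentially small scales. The use of (3) in such an induction is borrowed from proofs of local laws [20]. The lower bound on $\Delta$ uses a positivity argument akin to the one in [10].

**Lemma 4.** There is $c_1>0$ such that the following holds for $e^{-c_1p/10}\le\eta\le1$. With $x=\mathbb EX$,
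$$
\Delta(x)\ge\tfrac12,\qquad \mathbb P\big(|X-x|>\tfrac1{100}\big)\le q(\eta):=e^{-c_1p}\eta^{-5}.
$$
Moreover, $|G|\le2$ whenever $|X-x|\le1/100$.

*Proof.* We argue by downward induction over dyadic ranges of $\eta$. We may thus assume that $\mathbb P(|G(\eta')|>2)\le q(\eta')$ for all $\eta'\ge2\eta$. For $\eta'\ge1/2$ this holds by (3).

Write $q=q(\eta)$, so that $q\le e^{-c_1p/2}$, and put $\lambda=p^{1/4}$. Call a child *small* if $|G_j|\le8$, *large* if $|G_j|>4\lambda$, and *medium* otherwise. By (3), a child fails to be small with probability at most $q(2\eta)\le q$. It is large with probability at most $q(\lambda\eta)=p^{-5/4}q$. For $c_1$ small and $p$ large, we obtain the following bounds.

- By Bernstein's inequality, the contribution of the small children to $X$ differs from its mean by more than $1/300$ with probability at most $Ce^{-cp}\le q/2$.
- The sum $\varepsilon\sum|D_j||G_j|$ over medium children has second moment at most $C\lambda^2(q^2+\varepsilon q)\le Cq/\sqrt p$. It exceeds $1/300$ with probability at most $q/4$.
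- There is a large child with probability at most $p^{-1/4}q\le q/4$.
- The medium and large children contribute at most $Cq/\eta\le1/300$ to $\mathbb EX$.

Together these give the probability bound.

By symmetry, $x=(\zeta,\bar\zeta,u,u)$ with $u=\eta+\mathbb E\alpha$. Let $E$ be the event $\{|X-x|\le1/100\}$. Since $\mathbb EX_3^2\le C\eta^{-2}$,
$$
\mathbb E[X_3;E^c]\le C\sqrt q/\eta\le\eta/4\le u/4.
$$
Suppose that $\Delta(x)<1/2$. Then $0<\Delta(X)\le3/5$ on $E$, and so
$$
u\ge\mathbb E\alpha\ge\tfrac53\,\mathbb E[X_3;E]\ge\tfrac54u.
$$
This is impossible, because $u>0$.

Finally, with $R^2=\Delta(x)$, we have
$$
|\Phi(y)|\le\frac{R+r}{R^2-3rR-2r^2}\qquad\text{for }|y-x|\le r\le1/10. \tag{10}
$$
For $R\ge0.7$ the right-hand side is at most $2$ when $r=1/100$, and at most $4$ when $r=1/10$. Thus $|G|\le2$ on $E$, which closes the induction. ∎

### B. The remainder of the series

Keep $\eta$ in the range of Lemma 4. Let $\hat G=G\,\mathbf 1_E$, and let $\hat X$ be given by (2) with each $G_j$ replaced by $\hat G_j$. Put $\hat x=\mathbb E\hat X$. Its last two coordinates are equal, and $|\hat x-x|\le q/\eta\le e^{-cp}$. In particular $\Delta(\hat x)\ge0.49$.

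**Lemma 5.** For $K+1\le p$, we have $\big|\mathbb E\hat G-\sum_{k\le K}\varepsilon^k\Phi_k(\hat x)\big|\le4(K+1)!\,(L_0\varepsilon)^{K+1}$.

*Proof.* Let $Y=\hat X-\hat x$. Its moments $\mathbb EY^n$ are given exactly by the second formula in (4), with $\mathbb E\hat G^s$ in place of $\langle\Phi^s\rangle$.

Since $|\hat G|\le2$, Bernstein's inequality gives $\mathbb P(|Y|>y)\le Ce^{-cp\min(y,y^2)}$. Hence $\mathbb E|Y|^{2k}\le k!(C\varepsilon)^k$ for $1\le k\le p$.

Outside an event of probability at most $(p+1)q\le e^{-cp}$, we have $\hat G=\Phi(\hat x+Y)$ and $|Y|\le1/50$. Consider the Taylor polynomial of $\Phi^r$ at $\hat x$ of degree $2k-1$. By (10), it then approximates $\hat G^r$ within $2\cdot4^{|r|}(10|Y|)^{2k}$. For every $Y$, this polynomial is at most $2k\,4^{|r|}(1+(10|Y|)^{2k})$ in modulus. Since $e^{-cp}\le k!(\varepsilon/c)^k$, it follows that
$$
\Big|\mathbb E\hat G^r-\sum_{|n|<2k}\frac{\partial^n(\Phi^r)(\hat x)}{n!}\,\mathbb EY^n\Big|\le4^{|r|}k!\,(C\varepsilon)^k\qquad(1\le k\le p). \tag{11}
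$$

For a number $y$ paired with a formal series $\sum y_i\varepsilon^i$, put
$$
[y]_k=\max\Big(|y_k|,\ p^k\Big|y-\sum_{i<k}y_ip^{-i}\Big|\Big).
$$
These quantities satisfy $[yy']_k\le\sum_{i=0}^k[y]_i[y']_{k-i}$, just as coefficients do. Pair $\mathbb E\hat G^r$ with $\langle\Phi^r\rangle$. We prove by induction on $k\le p$ that $[\mathbb E\hat G^r]_k\le4^{|r|}k!\,L_0^k$ for all $r$.

The case $k=0$ is clear, and the bound on the coefficient is that of Lemma 2 with $A_0=4$. For the remainder, expand each $\mathbb EY^n$ in (11) over partitions. Every partition with $\ell<k$ occurs, because it has $|n|<2k$.

By the product inequality, the calculation leading to (5) applies again. It bounds the order-$k$ remainders of the terms with $1\le\ell\le k$ by $\frac12\,4^{|r|}k!(L_0\varepsilon)^k$ in total. The terms with $k<\ell<2k$ contribute at most
$$
4^{|r|}\sum_{k<\ell<2k}\ell!\,(C\varepsilon)^\ell\le4^{|r|}k!\,(C'\varepsilon)^k,
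$$
since $k\varepsilon\le1$. Neither $C'$ nor the constant in (11) depends on $L_0$, so the induction closes for $L_0$ large. Take $|r|=1$ and $k=K+1$. ∎

### C. Solving the self-consistent equations

**Proposition 6.** There is $c_2>0$ such that, for $z\in\mathbb D$ and $e^{-c_2p}\le\eta\le1$,
$$
\mathbb E\alpha\le3,\qquad|\mathbb Eg-\mathcal C_{K_*}(z)|\le C\eta^{2/3}.
$$

*Proof.* Take $K=K_*$, so that $e_K\le2^{-c_0p}$. Choose $c_2\le c_1/10$ so small that $4e_K\le\eta/2$. We have $|\mathbb EG-\mathbb E\hat G|\le q/\eta\le\eta$, which gives the first bound.

Write $\hat x=(\zeta,\bar\zeta,u,u)$. Then $\zeta=z-\Gamma\,\mathbb E\hat g$ and $u=\eta+\mathbb E\hat\alpha>0$, so $(\zeta,u^2)\in\mathcal R$. Lemma 5 gives
$$
z=\zeta+\Gamma F^K(\zeta,u^2)+O(\eta),\qquad \eta/2\le u\big(1-H^K(\zeta,u^2)\big)\le3\eta/2.
$$
On $\mathcal R$, the ratio of $1-H^K(\zeta,t)$ to $t-t_K(\zeta)$ lies between two positive constants. So $u^2>t_K(\zeta)$. With $t_+=\max(t_K(\zeta),0)$, we get
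$$
(u^2-t_+)^{3/2}\le u\,(u^2-t_K(\zeta))\le C\eta.
$$
Therefore $F^K(\zeta,u^2)=f_K(\zeta)+O(\eta^{2/3})$. It follows that $\mathbb Eg=f_K(\zeta)+O(\eta^{2/3})$ and $z=\Psi_K(\zeta)+O(\eta^{2/3})$. Both $f_K$ and $\Psi_K^{-1}$ are Lipschitz, which completes the proof. ∎

## V. From the resolvent to the eigenvalues

In this section and the SM, $z$ is uniform on $\mathbb D$ and independent of $A$. Expectations and probabilities include $z$. Write $\log^-s=\max(-\log s,0)$ and
$$
\Lambda_\delta=\frac1N\sum_{j\le\delta N}\log^-s_j(B).
$$
If $\lambda_j$ are the eigenvalues of $A$, then $\prod s_j=\prod|z-\lambda_j|$. Hence
$$
\Lambda_1\le N^{-1/2}\|B\|_{HS}+\frac1N\sum_j\log^-|z-\lambda_j|,\qquad\text{and so}\qquad\mathbb E\Lambda_1^2\le C. \tag{12}
$$
The same bound holds for the leading principal submatrices of $B$ of size at least $N/2$. The SM proves the following estimate.

**Proposition 7.** For $0<\delta\le10^{-3}$, we have $\limsup_N\mathbb E\Lambda_\delta\le Cp^2\delta^{1/3}$.

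*Proof of the theorem.* Let $U_\eta(z)=(2N)^{-1}\log\det(BB^*+\eta^2)$. Let $R_N(\eta)$ be the average over $\mathbb D$ of the nonnegative function $U_\eta-U_0$. Put $J(t)=\#\{j:s_j\le t\}$. For $\eta\le t<1$,
$$
U_\eta-U_0\le\Lambda_\delta+\delta+\eta^2/t^2+(1+\Lambda_1)\mathbf 1_{\{J(t)>\delta N\}}.
$$
By (12) and Proposition 7,
$$
\limsup_N\mathbb ER_N(t^2)\le Cp^2\delta^{1/3}+t^2+C\limsup_N\mathbb P(J(t)>\delta N)^{1/2}. \tag{13}
$$

We use (13) twice. First, $J(t)\le N\Lambda_1/\log(1/t)$. Letting $t\to0$ and then $\delta\to0$ shows that $\limsup_N\mathbb ER_N(\eta')\to0$ as $\eta'\to0$. Since $\partial_\eta U_\eta=a_N$, Lemma 1 shows that $R_N(\eta)-R_N(\eta')$ converges in $L^1$ to a constant. Hence $R_N(\eta)$ also converges in $L^1$ to a constant.

Second, take $t=e^{-c_2p/2}$, $\eta=t^2$ and $\delta=7t$. We have $J(t)\le2tNa_N(z,t)$. By Lemma 1 and Proposition 6, the last term of (13) vanishes. Thus $R_N(\eta)\le e^{-cp}$ with probability tending to one. The same two results give $\int_{\mathbb D}|m_N-\mathcal C_{K_*}|\le e^{-cp}$ with probability tending to one.

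Let $f$ be a real $C^2$ function supported in $\mathbb D$. Since $2\partial_zU_\eta=m_N$,
$$
\int f\,d\mu_N=\frac1{2\pi}\int U_0\nabla^2f=-\frac1\pi\operatorname{Re}\int m_N\,\partial_{\bar z}f+O\big(\|f\|_{C^2}R_N(\eta)\big).
$$
Compare this with (7). For some $c_3>0$, with probability tending to one and simultaneously for all such $f$,
$$
\Big|\int f\,d\mu_N-\int f\,d\nu_{K_*}\Big|\le h^3\|f\|_{C^2},\qquad h=e^{-c_3p}. \tag{14}
$$

Apply (14) to indicators smoothed at scale $h$, for which $\|f\|_{C^2}\le Ch^{-2}$. Taking $f=1$ on $\Omega_{K_*}$ shows that $\mu_N$ has mass at most $Ch$ outside the $h$-neighbourhood of $\Omega_{K_*}$.

It remains to consider convex subsets of $\{|z|\le4\}$. The $h$-neighbourhood of the boundary of such a set has area $O(h)$, and $\nu_{K_*}$ has bounded density. Smoothing from above and below gives $|\mu_N(S)-\nu_{K_*}(S)|\le Ch$ for all convex $S$.

Now use Lemma 3 and the inequality $h\le(K+1)!\,(c_3p)^{-K-1}$. They give (8) and (9) for all $K\le K_*$, with suitable $C$ and $c$. Finally, decrease $c$ so that $c\le c_0$ and $2cC\le1/e$. At $K=\lfloor cp\rfloor$, the bound in (8) is then at most $(2cC)^{K+1}\le e^{-cp}$. ∎

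## VI. First- and second-order corrections

Write $\Phi(x)$ as a $2\times2$ matrix $\mathbf G$, as in Section II B. Put $\Sigma=\operatorname{diag}(w,w')\,\mathbf G\,\operatorname{diag}(w',w)$. Expanding a matrix inverse to second order in (4) gives
$$
\Phi_1=\mathbf G\,\mathbb E[\Sigma\mathbf G\Sigma]\,\mathbf G.
$$
This is the first ribbon term in the self-consistent equation of [1]. So the boundary and density of $\nu_1$ agree with those of [1] up to $O(p^{-2})$, and the case $K=1$ of the theorem proves that law.

At every order, the boundary is the curve
$$
z=\zeta+\Gamma F^K(\zeta,0),\qquad H^K(\zeta,0)=1,\qquad|\zeta|=1+O(\varepsilon). \tag{15}
$$
To evaluate it to second order, put
$$
\Gamma_r=\mathbb E(ww')^r,\qquad\Theta_r=\mathbb E\,w^2(ww')^r,\qquad y=\zeta^{-2},\qquad h_j=\sum_{i=0}^jy^i\bar y^{\,j-i}.
$$
Apply (4) at $v=0$, where the first and third coordinates of $\Phi$ are $g=1/\zeta$ and $\alpha=u|g|^2$. Up to $O(\varepsilon^2)$,
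$$
\langle g^2\rangle=y+3\varepsilon\Gamma_2y^3,\qquad\langle|g|^2\rangle=|y|(1+\varepsilon\Gamma_2h_2),
$$
$$
\langle\alpha g\rangle=\frac{u|y|}\zeta\Big[1+\varepsilon\Gamma_2(3y^2+2|y|^2+\bar y^2)+\varepsilon\Theta_1|y|(2y+\bar y)\Big].
$$
A second substitution gives, at $t=0$,
$$
F_1=\Gamma_2\zeta^{-5},\qquad F_2=\Gamma_3\zeta^{-7}+6\Gamma_2^2\zeta^{-9},\qquad H_1=|y|\big(\Gamma_2h_2+\Theta_1|y|h_1\big),
$$
$$
H_2=|y|\Big[\Gamma_3h_3+\Gamma_2^2(4h_4+2y^4+2\bar y^4)+|y|(\Theta_2h_2+6\Theta_1\Gamma_2h_3)+2\Theta_1^2|y|^2h_2\Big].
$$

For example, put $a_1=3\Gamma_2+2\Theta_1$ and $a_2=4\Gamma_3+3\Theta_2+6(2\Gamma_2+\Theta_1)^2$. For $K\ge2$, the curve (15) meets the positive real axis at
$$
\begin{aligned}
x_c={}&1+\Gamma+\frac{(3-\Gamma)\Gamma_2+2(1-\Gamma)\Theta_1}{2p}\\
&+\frac1{p^2}\Big[\frac{1-\Gamma}2a_2+\frac{11\Gamma-9}8a_1^2+\Gamma\Big(\Gamma_3+6\Gamma_2^2-\frac52\Gamma_2a_1\Big)\Big]+O(p^{-3}).
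\end{aligned}
$$
The first line is the formula of [1]. For independent signs the $p^{-2}$ coefficient is $27/8$, in agreement with the dichotomous example there. For independent standard Gaussian weights it is $51/8$.

## VII. Discussion

The accuracy in the theorem has the correct exponential order. Isolated vertices give $\mu_N(\{0\})\ge e^{-p}-o(1)$ in probability, and $\{0\}$ is convex. So no measure with a density can achieve a limiting error below $e^{-p}$ in (8).

For the same reason, $(K+1)!$ cannot be replaced by $(K+1)!^{\,a}$ with $a<1$ throughout the range $K\le cp$. At $K=\lfloor cp\rfloor$, that would give an error of order $e^{-c'p\log p}$.

The theorem also gives the perturbative boundary a precise meaning. The density stays bounded below up to $\partial\Omega_K$, while at most a fraction $e^{-cp}$ of the eigenvalues lies beyond the thin layer in (9). These exceptional eigenvalues can exist. If $\mathbb P(ww'\ne0)>0$, isolated stars produce arbitrarily large eigenvalues as $N\to\infty$. Thus $x_c$ is the edge of the bulk, and need not be the position of the rightmost eigenvalue.

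We have taken $N\to\infty$ at fixed $p$ and obtained no rate in $N$. The constants are not uniform as $|\Gamma|\to1$.

---

# Supplemental Material

We prove Proposition 7 by adapting the method of Sah, Sahasrabudhe and Sawhney [9]. Three ideas are theirs: unique-neighbour expansion, the sliding window of singular values, and planting a few vertices at a small cost in total variation. Here each row is correlated with a column, finite trees can carry localized vectors, and we need a bound that is polynomial in $p$.

For $N/2\le n\le N$, let $B_n$ be the leading $n\times n$ block of $B$. By (1) and the Paley–Zygmund inequality, $\mathbb P(|w|\ge1/2)\ge\kappa$ for some $\kappa=\kappa(b)>0$. Put $\theta=C_0/p$. The constant $C_0$ depends only on $\kappa$ and is fixed in Section S3.

## S1. Near-kernel vectors are spread

Work in the graph on $\{1,\dots,n\}$. For a set $S$, let $\mathcal U(S)$ consist of the vertices $u\notin S$ that have exactly one neighbour $i$ in $S$ and satisfy $|a_{ui}|\ge1/(2\sqrt p)$. Call $S$ *poor* if $|\mathcal U(S)|\le|S|$.

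Suppose that $|S|=s\le2\theta N$. The vertices outside $S$ belong to $\mathcal U(S)$ independently, each with probability at least $\kappa e^{-3C_0}sp/N$. By Chernoff's bound,
$$
\mathbb P(S\text{ is poor})\le e^{-cps}. \tag{S1}
$$
This holds even if we count only the members of $\mathcal U(S)$ in a prescribed set of $N/4$ vertices outside $S$. By a union bound, with probability $1-O(e^{-cN})$ there is no poor set with size in $[\theta N,2\theta N]$. Let $\mathcal E_n$ be the event that this holds for both $B_n$ and $B_n^T$.

Let $Z$ maximize $|Z|-|\mathcal U(Z)|$ among the sets of size at most $2\theta N$. Then $Z$ is poor, so $|Z|<\theta N$ on $\mathcal E_n$. Comparing $Z$ with $Z\cup S$ gives the following property on $\mathcal E_n$.

**(U)** If $S\cap Z=\emptyset$ and $|S|\le\theta N$, then at least $|S|$ vertices of $\mathcal U(S\cup Z)$ have their unique neighbour in $S$.

Split $Z$ into *clusters* by linking vertices at graph distance at most two. Distinct clusters have no edges between them and no common neighbours. So $\mathcal U(Z)$ is the disjoint union of the sets $\mathcal U(T)$ over the clusters $T$. By maximality, every cluster is poor.

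Put $\omega(T)=|T|\exp\sqrt{\log^-s_1(B_{TT})}$. We claim that
$$
\mathbb E\sum_T\omega(T)\le CN. \tag{S2}
$$
For $|T|=s$ we have $s_1(B_{TT})\ge|\det B_{TT}|/\|B_{TT}\|^{s-1}$. Hence $\log^-s_1(B_{TT})\le sy$, where
$$
y=\log^+\|B_{TT}\|+\frac1s\sum_i\log^-|z-\lambda_i(A_{TT})|.
$$
Since $\sqrt{sy}\le s+y$, Jensen's inequality bounds the $z$-average of $\omega(T)$ by $Cse^s(1+\|A_{TT}\|_{HS})$.

A cluster of size $s$ lies in a subtree of the graph with at most $2s$ vertices. The expected number of such trees with a marked subset $T$ is at most $N(Cp)^{2s}$. Given that the tree is present, $\mathbb E\|A_{TT}\|_{HS}\le s$. Independently of both, (S1) applies to the vertices outside the tree. The left-hand side of (S2) is therefore at most $N\sum_sCs^2e^s(Cp)^{2s}e^{-cps}\le CN$.

Let $R_u=1+\sum_{j\le n}(|B_{uj}|+|B_{ju}|)$, and define
$$
Q_n=p+\frac1N\sum_{u\le n}\big(e^{\deg(u)/p}+R_u^4\big)+\frac1N\sum_T\omega(T).
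$$
The last sum runs over the clusters of both $B_n$ and $B_n^T$. Then $\mathbb EQ_n\le Cp^2$. For a large constant $C_1$, put
$$
h_n(k)=C_1\,p\,(Q_nN/k)^{1/2}.
$$

**Lemma S1.** Suppose that $\mathcal E_n$ holds. Let $V$ be an $n\times k$ matrix with orthonormal columns, and let $h=h_n(k)$. If $\|B_nV\|\le e^{-h}$, then at least $\theta N$ rows of $V$ have norm at least $e^{-h}$. The same holds with $B_n^T$ in place of $B_n$.

*Proof.* Write $Q=Q_n$, $L=1+\log(QN/k)$ and $t_0=e^{-10L^2}$. Each of $p$, $Q$ and $N/k$ is at most $e^L$. By the choice of $C_1$, the number $h$ exceeds any required constant multiple of $pL^6$. Let $v_i$ be the norm of row $i$ of $V$, so that $v_i\le1$ and $\sum v_i^2=k$. Put $S(t)=\{i\notin Z:v_i\ge t\}$.

*Step 1: $|S(t_0)|\ge t_0N$.* The clusters with $s_1(B_{TT})<e^{-L^2}$ have total size at most $QNe^{-L}\le k/2$. Let $Z'$ be the union of the other clusters.

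If the claim fails, then $\sum_{i\notin Z}v_i^2\le2t_0N\le k/4$. Hence $\sum_{i\in Z'}v_i^2\ge k/4$. Consider the rows of $B_nV$ indexed by $Z'$. Separate the contributions of the columns of $B_n$ in $Z'$, in $S(t_0)$, and in the rest of the complement of $Z$. Taking Hilbert–Schmidt norms gives
$$
\tfrac12e^{-L^2}\sqrt k\le e^{-h}\sqrt k+(t_0Q)^{1/4}\sqrt N+t_0\sqrt{QN}.
$$
This is false when $L$ is large, and $L\ge\log p$.

*Step 2: growth.* Let $S=S(t)$, where $e^{-h}/t_0\le t\le t_0$ and $|S|\le\theta N$. At most $QNt_0^4\le|S|/2$ vertices have $R_u>1/t_0$. So (U) provides at least $|S|/2$ vertices $u$ with $R_u\le1/t_0$.

For such a $u$, let $i$ be its neighbour in $S$. Row $u$ of $B_nV$ gives
$$
\frac t{2\sqrt p}\le e^{-h}+t_0^{-1}\max_jv_j,
$$
where $j$ runs over $u$ and its neighbours other than $i$. None of these $j$ lies in $S\cup Z$. So one of them lies in $S'=S(tt_0^2)\setminus S$. Therefore
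$$
\sum_{j\in S'}(1+\deg j)\ge|S|/2.
$$
Vertices of degree above $40pL^2$ contribute at most $2pQNe^{-20L^2}\le|S|/4$ to this sum. Hence $|S'|\ge c|S|/(pL^2)$.

Start from $t=t_0$ and repeat Step 2. After at most $CpL^4$ repetitions the set has more than $\theta N$ elements. The level stays above $e^{-CpL^6}\ge e^{-h}/t_0$ throughout. ∎

## S2. The least singular value

**Lemma S2.** $N^{-1}\log^-s_1(B_N)\to0$ in probability.

*Proof.* Fix $m\ge2$ and $t>0$. Put $n=N-m$, $o=n$ and $o'=n-1$.

*Step 1: planting.* For $0\le r\le m$, define an event $\mathcal A_r$ as follows. The vertices $n+r+1,\dots,N$ are isolated. For $r\ge1$, the vertices $n+1,\dots,n+r$ form one of two patterns.

- *Case 1: $\mathbb P(ww'\ne0)>0$.* They are leaves attached to $o$. Their products $ww'$ all have one fixed sign, chosen to have positive probability.
- *Case 2: $ww'=0$ almost surely.* They have degree two and form, in order, a path from $o$ to $o'$ whose forward entries are non-zero.

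Condition on $\mathcal A_r$ and relabel the vertices uniformly. The resulting law has a density with respect to the original one, equal to the number of labelled copies of the pattern divided by its mean. To leading order, this number is a power of the number of isolated vertices, multiplied for $r\ge1$ by the number of stars or paths. Each factor is a sum over vertices of a local function with bounded moments. By local convergence, the density tends to one in $L^1$.

Conditioning on $\mathcal A_r$ leaves the law of $B_n$ unchanged. Couple the conditioned models by using the same $B_n$ and one sequence of conditioned weights. A Schur complement gives, in the $r$-th model,
$$
\det B_N=z^m(1-\sigma_r\gamma)\det B_n,\qquad\sigma_0=0.
$$
In Case 1, $\gamma=(B_n^{-1})_{oo}$ and $\sigma_r=(pz)^{-1}\sum_{i\le r}w_iw_i'$. In Case 2, $\gamma=(B_n^{-1})_{o'o}$, and $\sigma_r$ is $z^{-r}$ times the product of the forward entries. In both cases the $\sigma_r$ are almost surely distinct, and their joint law does not depend on $N$.

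*Step 2: $\gamma$ is not exponentially large.* Let $\mathcal X_r$ be $N^{-1}\log|\det B_N|$ in the $r$-th model, and let $\mathcal X$ be its unconditioned version. By Step 1, each $\mathcal X_r$ has the law of $\mathcal X$ up to $o(1)$ in total variation. By (12), $\mathcal X$ is tight.

Any two of the numbers $1-\sigma_r\gamma$ determine $(1,\gamma)$ linearly. Put $\xi=N^{-1}\log|\gamma|$. It follows that $\mathcal X_r\ge\mathcal X_0+\xi^+-o_{\mathbb P}(1)$ for all but at most one $r$. Averaging over $1\le r\le m$ gives
$$
\mathbb E\arctan(\mathcal X_0+\xi^+)\le\mathbb E\arctan\mathcal X+\pi/m+o(1).
$$
Since $\arctan$ is strictly increasing, tightness gives $\limsup_N\mathbb P(\xi>t)\to0$ as $m\to\infty$.

In Case 1 we have $\gamma=\det B_{n-1}/\det B_n$. Planting $m+1$ isolated vertices shows that $\mathcal X_0+\xi$ also has asymptotically the law of $\mathcal X$. Since $\mathcal X_0+\xi^+=(\mathcal X_0+\xi)+\xi^-$, we get $\limsup_N\mathbb P(\xi<-t)\to0$ as well.

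*Step 3: conclusion.* Let $n'=n-1$ in Case 1 and $n'=n$ in Case 2. Put $M=B_{n'}^{-1}$ and $\mathcal F=\{\|M\|\ge e^{3tN}\}$.

On $\mathcal F$, apply Lemma S1 with $k=1$ to the normalized longest column of $M$. Then apply it for $B_{n'}^T$ to each normalized row of $M$ that meets a large entry of this column. We have $h_{n'}(1)=O_{\mathbb P}(\sqrt N)$. So on $\mathcal F$, outside an event of probability $o(1)$, at least $\theta^2N^2/2$ off-diagonal entries of $M$ exceed $e^{2tN}$ in modulus.

In Case 2, exchangeability of the vertices now gives $\mathbb P(\xi>t)\ge\frac12\theta^2\,\mathbb P(\mathcal F)-o(1)$.

In Case 1, we have $1/\gamma=z-\sum_{i,j}a_{oi}M_{ij}a_{jo}$. Suppose that $o$ has exactly two neighbours $i,j$. The sum then equals its two one-neighbour values plus
$$
p^{-1}(w_1w_2'M_{ij}+w_2w_1'M_{ji}).
$$
The bracket has second moment at least $(1-\Gamma^2)(|M_{ij}|^2+|M_{ji}|^2)$. Its fourth moment is at most $C(|M_{ij}|^2+|M_{ji}|^2)^2$. By Paley–Zygmund, its modulus is at least $c|M_{ij}|$ with probability at least $c$.

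When this happens at a large entry, one of the three values of the sum has modulus at least $ce^{2tN}/p$. The degrees one and two each occur with probability bounded below in terms of $p$. Hence $\mathbb P(\xi<-t)\ge c(p,b)\,\mathbb P(\mathcal F)-o(1)$, with a constant independent of $m$.

In both cases, Step 2 gives $\limsup_N\mathbb P(\mathcal F)\to0$ as $m\to\infty$. By planting isolated vertices, $s_1(B_N)$ has asymptotically the law of $\min(s_1(B_{n'}),|z|)$. Letting $m\to\infty$ gives $\mathbb P(s_1(B_N)\le e^{-3tN})\to0$. ∎

## S3. Sliding the window

Let $d=\lceil\delta N\rceil$. For a square matrix put
$$
\Pi_k=\prod_{j>k}s_j,\qquad W_k=\frac{\Pi_k}{\Pi_{k+d}}=\prod_{j=k+1}^{k+d}s_j.
$$
We will always have $k+d\le N/4$, so $s_{k+d}(B_n)\le C\sqrt{Q_n}$. By interlacing,
$$
W_{k+1}(B_{n+1})\ge W_k(B_n). \tag{S3}
$$

**Lemma S3.** Let $k\ge3$. Given $B_n$ satisfying $\mathcal E_n$, with probability at least $9/10$,
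$$
W_{k-1}(B_{n+1})\ge e^{-Ch_n(k)}\,W_k(B_n). \tag{S4}
$$

*Proof.* Let $k'=\lfloor(k-1)/2\rfloor$ and $h=h_n(k')\le2h_n(k)$. If $s_{k-1}(B_n)\ge e^{-h}$, then (S3) gives
$$
W_{k-1}(B_{n+1})\ge W_{k-2}(B_n)\ge e^{-2h}\,W_k(B_n)/(CQ_n),
$$
which suffices.

Otherwise, choose two disjoint sets of $k'$ indices from $\{1,\dots,k-1\}$. Let $V_1$ consist of the right singular vectors of $B_n$ for the first set. Let $V_2$ consist of the left singular vectors for the second. Write
$$
B_{n+1}=\begin{pmatrix}B_n&y\\x^T&z\end{pmatrix}.
$$
We compress $B_{n+1}$ to a square matrix of size $n-k+2$. On each side, use the singular vectors with index above $k$ and the new coordinate vector. Add a unit vector $v$ in the range of $V_1$ on the right, and a unit vector $u$ in the range of $V_2$ on the left.

Since $u^*B_nv=0$, the determinant of this compression has modulus $\Pi_k(B_n)\,|x^Tv|\,|u^*y|$. Optimizing over $u$ and $v$ gives
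$$
\Pi_{k-1}(B_{n+1})\ge\Pi_k(B_n)\,\|x^TV_1\|\,\|V_2^*y\|. \tag{S5}
$$
The two norms can be bounded separately, so the dependence between $x$ and $y$ does not matter.

We use Kleitman's theorem [21]. If $j$ vectors in a Hilbert space have norm at least $a$, then a uniform random subset sum lies in any given open ball of radius $a/2$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$.

Generate each new edge by selecting it with probability $2p/N$ and then keeping it with probability $1/2$. Count the selected edges that have $|w|\ge1/2$ and meet a row of $V_1$ of norm at least $e^{-h}$. By Lemma S1, this count is binomial with mean at least $2\kappa C_0$. For $C_0$ large, we obtain
$$
\mathbb P\big(\|x^TV_1\|<e^{-h}/(4\sqrt p)\big)\le1/40.
$$
The same bound holds for $\|V_2^*y\|$. Also, $\|x\|,\|y\|\le10$ with probability at least $98/100$.

Finally, append a row or column of norm $a$ to a matrix $M$, and call the result $M'$. Expanding the exterior power gives
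$$
\|\wedge^{r+1}M'\|\le\|\wedge^{r+1}M\|+a\,\|\wedge^rM\|.
$$
Applying this twice, with interlacing, we get
$$
\Pi_{k+d-1}(B_{n+1})\le(s_{k+d}(B_n)+15)^2\,\Pi_{k+d}(B_n)\le CQ_n\,\Pi_{k+d}(B_n).
$$
Dividing (S5) by this bound proves (S4). ∎

*Proof of Proposition 7.* Let $m=\lceil\delta^{2/3}N\rceil$ and $\ell_n=3+(N-n)/4$. Start from $k_{N-m}=\lceil\ell_{N-m}\rceil$.

Set $k_{n+1}=k_n-1$ if $k_n\ge\ell_n$ and either (S4) holds with $k=k_n$ or $\mathcal E_n$ fails. Otherwise set $k_{n+1}=k_n+1$. Throughout, $k_n\ge2$ and $k_n+d\le N/4$.

When $k_n\ge\ell_n$, the difference $k_n-\ell_n$ falls by $3/4$ with conditional probability at least $9/10$. In all other cases it rises by $5/4$. Since $0.9e^{-3/4}+0.1e^{5/4}<0.8$,
$$
\mathbb Ee^{k_{n+1}-\ell_{n+1}}\le0.8\,\mathbb Ee^{k_n-\ell_n}+4.
$$
So $k_N$ is tight.

With probability tending to one, all the events $\mathcal E_n$ hold. In that case (S3) and (S4) give
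$$
\begin{aligned}
N\Lambda_\delta\le{}&k_N\log^-s_1(B_N)+d\log\big(C\sqrt{Q_N}\big)\\
&+\frac d{k_{N-m}}\sum_j\log^-s_j(B_{N-m})+C\sum_{n=N-m}^{N-1}h_n(\ell_n).
\end{aligned}
$$
The first term is $o_{\mathbb P}(N)$, by Lemma S2 and the tightness of $k_N$. The other three terms are nonnegative. By (12) and $\mathbb EQ_n\le Cp^2$, their means are at most
$$
C\delta N\log p,\qquad C\delta^{1/3}N,\qquad Cp^2\sqrt{Nm}\le Cp^2\delta^{1/3}N.
$$
Finally, $\Lambda_\delta$ is bounded in $L^2$ by (12). So neither the exceptional event nor the $o_{\mathbb P}(N)$ term contributes to $\limsup_N\mathbb E\Lambda_\delta$. ∎
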